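# Cycle Elimination in the Time Dependent Traveling Salesman Problem: Inequalities and Extended Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Time Dependent Traveling Salesman Problem (TDTSP) on $n$ cities can be modeled as a flow in a layered graph. Abeledo, Fukasawa, Pessoa and Uchoa showed that $O(n^3)$ valid inequalities with coefficients $0,\pm1$ force this flow to decompose into paths without 2-cycles. We determine, for large $n$, what it takes to remove all cycles of length at most $r$. In the original variables, for every fixed $r\ge 3$, it is necessary and sufficient to use $n^{\Theta(n^2)}$ valid inequalities with integer coefficients as large as $2^{\Theta(n^2)}$. The reason is that 3-cycle elimination can simulate any system of linear equations with integer coefficients and bounded variables. With additional variables, and for all $2\le r<n$, the minimum number of inequalities is $2^{\Theta(r+\log n)}$. An exact description of the relaxation used in column generation, however, takes $2^{\Theta(\min\{n,\,r\log r\}+\log n)}$ inequalities.

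## 1 Introduction

In the Time Dependent Traveling Salesman Problem (TDTSP), the cost of a trip between two cities varies with its position in the tour. Picard and Queyranne [14] model a tour as a unit flow in a layered graph. A fractional flow is a combination of paths that may return to a city after a few steps, and exact algorithms gain much of their strength by excluding such cycles.

Abeledo, Fukasawa, Pessoa and Uchoa [1, Theorem 7] gave $O(n^3)$ simple valid inequalities such that every flow satisfying them decomposes into paths without 2-cycles. They remarked that 3-cycles seemed much harder, and their algorithm relies on pricing to remove cycles of length up to five. We ask how many inequalities are needed to exclude all cycles of length at most $r$, when any inequality valid for the TDTSP may be used. For large $n$, the answers are these:

- In the original variables, excluding cycles of length at most three requires $n^{\Omega(n^2)}$ inequalities. If the inequalities are integral, some coefficient has magnitude $2^{\Omega(n^2)}$ (Theorem 5). In particular, all the admissible flow, lifted subtour and clique constraints of [1] together do not suffice. For every fixed $r\ge3$, both bounds are tight up to the constant in the exponent (Theorem 8).
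- With additional variables, $2^{\Theta(r+\log n)}$ inequalities are necessary and sufficient, for all $2\le r<n$ (Theorem 9). Polynomial size is thus possible exactly when $r=O(\log n)$.
- The formulations that attain this size also exclude some longer cycles. Excluding only the cycles of length at most $r$, as the pricing in [1, 3] does, takes $2^{\Theta(\min\{n,\,r\log r\}+\log n)}$ inequalities (Theorem 13). Here polynomial size is possible exactly when $r=O(\log n/\log\log n)$.

The results of the first item are proved from first principles. The lower bounds of the other two are reductions from the theorems of Rothvoss [16] and of Pelleriti and Pokutta [13]. The hidden constants are large, and we make no claim about instances of the size solved in practice.

Further inequalities and formulations for the TDTSP appear in [8, 12, 17]. We know of no earlier bound on the size of a system that eliminates 3-cycles. The closest work on long cycles is algorithmic. Irnich and Villeneuve [9] showed that pricing needs only a bounded number of labels per node when $r$ is fixed. Fluschnik, Kellerhals and Renken [7] gave an $r^{O(r)}n^{O(1)}$ algorithm for the analogous problem in vertex-colored digraphs, and proved it optimal under the Exponential Time Hypothesis. Our bounds concern polyhedra and need no complexity assumption. Our simulation of linear systems is in the spirit of the universality theorems in [5, 10, 15]. Universality of the traveling salesman polytope itself [4] does not give our lower bounds, which must also hold for relaxations that can be optimized in polynomial time.

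Section 2 defines the relaxations. Section 3 encodes linear systems as flows. Section 4 treats the original variables, and Section 5 treats extended formulations. Two proofs are deferred to the Appendix.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. The layered graph $(V,A)$ has a source $0$, a sink $T$, and a node $(i,t)$ for every *city* $i\in N$ and *layer* $t\in N$. Its arcs go from $0$ to each $(i,1)$, from each $(i,n)$ to $T$, and from $(i,t)$ to $(j,t+1)$ whenever $i\ne j$. We write a $0-T$ path as its sequence of cities $(v_1,\dots,v_n)$ and identify it with its incidence vector in $\mathbb R^A$.

A path is an *s-path* if it is a permutation of $N$. The TDTSP polytope $P(n)$ is the convex hull of the s-paths. Its dimension is $n(n-1)(n-2)$ for $n\ge5$ [1, Theorem 3]. The linear relaxation of the Picard–Queyranne formulation consists of the nonnegative unit $0-T$ flows $x$ that satisfy the *degree equations*

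$$\sum_{t\in N}x(\delta^-(i,t))=1,\qquad i\in N. \tag{1}$$

**Definition 1** *A path is $r$-free if $v_s\ne v_t$ whenever $0<t-s\le r$. Let $Q_r(n)$ be the convex hull of the $r$-free $0-T$ paths, and let $\bar Q_r(n)$ be the set of its points that satisfy (1).*

Column generation with $r$-cycle elimination optimizes over $\bar Q_r(n)$. Note that $Q_{n-1}(n)=P(n)$.

**Definition 2** *A polytope $R$ is an $r$-eliminating relaxation if $P(n)\subseteq R\subseteq Q_r(n)$.*

Thus a linear system describes such a relaxation when it is valid for the TDTSP and each of its solutions decomposes into $r$-free paths.

The *extension complexity* $\mathrm{xc}(R)$ is the least number of inequalities in a linear system, with additional variables and equations allowed, whose solution set projects onto $R$. It is at least $\dim R$, and it does not increase under affine maps or under intersection with an affine subspace. The convex hull of the source–sink paths of an acyclic digraph is a flow polytope, so its extension complexity is at most the number of arcs. Logarithms are to base 2. Hidden constants are absolute, except in Theorem 8.

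For a graph $H$, let $\mathrm{COR}(H)$ be the convex hull of the vectors $\big((b_u)_{u\in V(H)},(b_ub_v)_{uv\in E(H)}\big)$ with $b\in\{0,1\}^{V(H)}$. Setting the edge coordinates to zero gives the stable set polytope of $H$. The following known bounds are used only in Section 5.

**Theorem 1**

(a) [16] *The symmetric traveling salesman polytope on $m$ cities has extension complexity $2^{\Omega(m)}$.*

(b) [6] $\mathrm{xc}(\mathrm{COR}(K_m))=2^{\Omega(m)}$.

(c) [13, Main Theorem 4] *There is a constant $\Delta$ such that, for every large $m$, some graph with $m$ vertices and maximum degree at most $\Delta$ has a stable set polytope of extension complexity $2^{\Omega(m)}$.*

We also need a criterion for decomposing a flow while avoiding given subpaths. Let $D$ be a layered digraph with at least four layers, one source and one sink, and let $y\ge0$ be a flow in $D$. A *table* for $y$ assigns a number $f(a,b,c)\ge0$ to each path with two arcs, so that at every inner node $b$

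$$\sum_c f(a,b,c)=y(a,b),\qquad \sum_a f(a,b,c)=y(b,c).$$

The entries at different nodes can be chosen independently, and flow conservation guarantees a choice at each node. The next proof applies to arcs the splitting that [1, Theorem 7] applies to nodes.

**Lemma 2** *Let $\mathcal B$ be a set of paths of $D$ with three arcs each, no two with the same middle arc. Then $y$ decomposes into source–sink paths containing no member of $\mathcal B$ if and only if it has a table with*

$$f(a,b,c)+f(b,c,d)\le y(b,c),\qquad (a,b,c,d)\in\mathcal B. \tag{2}$$

**Proof** Given a decomposition, let $f(a,b,c)$ be the weight of the paths that contain $(a,b,c)$. No path contributes to both terms on the left of (2), so (2) holds.

Conversely, take an arc $(b,c)$ between inner nodes. Partition an interval of length $y(b,c)$ in two ways: into subintervals of lengths $f(a',b,c)$, and into subintervals of lengths $f(b,c,d')$. If $(a,b,c,d)\in\mathcal B$, put $a$ first in the former partition and $d$ last in the latter. Let $g(a',b,c,d')$ be the length of the intersection of the subintervals of $a'$ and $d'$. By (2), $g$ vanishes on $\mathcal B$.

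Consider the acyclic digraph whose nodes are the two-arc paths of $D$ and whose arcs are its three-arc paths. There $g$ is a flow, with throughput $f$, from the nodes that begin at the source to those that end at the sink. A path decomposition of $g$ gives the required decomposition of $y$. ∎

## 3 Linear Systems as Flows without 3-Cycles

We encode the system

$$M\theta=\beta,\qquad \|\theta\|_\infty\le1 \tag{3}$$

as a flow that depends affinely on $\beta$. To fit $\Theta(n^2)$ variables into the layered graph, we arrange them in levels.

**Definition 3** *An integer matrix $M$ without zero rows or columns is $(w,h)$-banded if its rows and columns are assigned levels in $\{1,\dots,h\}$ so that:*

- *the nonzero entries of a row of level $j$ lie in columns of level $j$ or $j+1$;*
- *the absolute values of all the entries in the columns of any one level add up to at most $w$.*

Every integer matrix without zero rows or columns is $(w,1)$-banded for some $w$. Throughout this section $M$ is $(w,h)$-banded and $n\ge c_0(w+h)$, where $c_0$ is a sufficiently large constant.

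### 3.1 A Normal Form

For column $k$, let $\mu_k=\sum_i|M_{ik}|$. Introduce variables $z_{k,l},\bar z_{k,l}\in[0,1]$, with $l$ taken modulo $\mu_k$, and impose

$$(1-z_{k,l})+(1-\bar z_{k,l})\ge1,\qquad \bar z_{k,l}+z_{k,l+1}\ge1 .$$

These constraints say that $z_{k,l}\le 1-\bar z_{k,l}\le z_{k,l+1}$ around a cycle. They therefore hold exactly when, for some $\theta_k\in[-1,1]$, we have $z_{k,l}=(1+\theta_k)/2$ and $\bar z_{k,l}=(1-\theta_k)/2$ for all $l$.

Distribute the indices $l$ of each column $k$ among the rows, giving $|M_{ik}|$ of them to row $i$. For each index given to row $i$, place $z_{k,l}$ in a set $S_i$ if $M_{ik}>0$, and place $\bar z_{k,l}$ in $S_i$ otherwise. From now on, write $z_v$ for a variable of either kind. Row $i$ of (3) becomes

$$\sum_{v\in S_i}z_v\ge\frac{|S_i|+\beta_i}2,\qquad \sum_{v\in S_i}(1-z_v)\ge\frac{|S_i|-\beta_i}2 . \tag{4}$$

For each variable in no $S_i$, add the constraints $z_v\ge0$ and $1-z_v\ge0$.

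We call the resulting system the *normal form*. It is feasible if and only if (3) is. It consists of *lower* constraints $\sum_{v\in C}z_v\ge\gamma_C$ and *upper* constraints $\sum_{v\in C}(1-z_v)\ge\gamma_C$, and every variable occurs in exactly two of each type. Variables and constraints inherit the level of the column or row that created them, and each level has at most $2w$ variables. If (3) is feasible, then $|\beta_i|\le|S_i|$ for all $i$, and so

$$0\le\gamma_C\le|C|\quad\text{for every constraint } C. \tag{5}$$

### 3.2 The Network

We build a digraph $D$ with $m=h+11$ layers and a flow $y(\beta)$ in it. Some pairs of nodes lying three layers apart are declared *twins*. Twins will later receive the same city.

*Constraints.* A variable $v$ of level $j$ is a node in layer $j+5$. A lower constraint $C$ of level $j$ has a node $a_C$ in layer $j+1$, a node $b_C$ in layer $j+2$, and an arc $(a_C,b_C)$ with flow $\gamma_C$.

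For each $v\in C$, add a path $b_C=u_0,u_1,\dots,u_\ell=v$ with new inner nodes, called a *leg*. Here $\ell\in\{3,4\}$. Put $u_{-1}=a_C$. For $1\le i\le\ell-1$, give $u_{i-2}$ a new twin $u'_{i-2}$ three layers later, and add the arc $(u_i,u'_{i-2})$. The twins of $a_C$ and $b_C$ are shared by all the legs of $C$. Each arc of a leg, and each arc into a new twin, has flow 1.

An upper constraint of level $j$ receives the mirror image of this construction. All arcs are reversed, $b_C$ lies in layer $j+9$, and $a_C$ lies in layer $j+10$.

*Variables.* At a variable node $v$, two lower legs end with $(p_1^-,p_1,v)$ and $(p_2^-,p_2,v)$, and two upper legs begin with $(v,q_1,q_1^+)$ and $(v,q_2,q_2^+)$. These eight nodes around $v$ have no twins so far. Pair them as

$$\{p_1^-,q_2\},\quad\{p_2^-,q_1\},\quad\{p_1,q_1^+\},\quad\{p_2,q_2^+\}. \tag{6}$$

On each leg, the twin $u'_{\ell-2}$ is now defined as well, and it is a neighbor of $u_\ell=v$. The nodes built so far form the *core*.

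*Balancing the flow.* Add a source $s_1$, a sink $d_m$, and the two paths $(s_1,s_2,\dots,s_{m-1},d_m)$ and $(s_1,d_2,\dots,d_{m-1},d_m)$, where subscripts denote layers. A core node in layer $t$ is *fed* by an arc from $s_{t-1}$, and *drained* by an arc to $d_{t+1}$.

For a lower constraint, feed $a_C$ with $\gamma_C$ units, $b_C$ with $|C|-\gamma_C$ units, and each inner node of a leg with one unit. Drain each new twin of its inflow. For an upper constraint, exchange feeding and draining. Flow is then conserved at every core node.

The total amount fed does not depend on $\beta$. It is $O(wh)$, hence at most $n^2$. Let $n^2$ units leave $s_1$, none of them on $(s_1,d_2)$, and let conservation determine the flow on the two added paths. This defines $y(\beta)$. It is affine in $\beta$, and it is nonnegative exactly when (5) holds.

The idea is that flow which has used two consecutive arcs of a lower leg cannot leave it before reaching $v$, since the only exit is the twin of a node it has just visited.

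**Lemma 3** *Assume (5). Then $y(\beta)$ decomposes into source–sink paths containing no pair of twins if and only if (3) is feasible.*

**Proof** We claim that the only paths joining two twins are

$$(u_{i-2},u_{i-1},u_i,u'_{i-2}),\qquad 1\le i\le\ell, \tag{7}$$

on lower legs, and their mirror images on upper legs. No path returns to the core after leaving it, so we need only consider the core.

If $i<\ell$, the predecessors of $u'_{i-2}$ are the nodes $u_i$ on the legs that have $u_{i-2}$ in common, and the only core predecessor of $u_i$ is $u_{i-1}$. If $i=\ell$, then $u'_{\ell-2}$ has two core predecessors. One is a new twin of an upper leg, which has no core predecessor. The other is $v$, which $u_{\ell-2}$ reaches only through $u_{\ell-1}$. Upper legs are symmetric, and the claim follows. The paths in the claim have distinct middle arcs, so Lemma 2 applies.

Fix a lower leg and put $g_i=f(u_{i-1},u_i,u_{i+1})$ for $0\le i<\ell$. The possible tables are as follows.

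- At $b_C$, the entries are determined by the numbers $g_0\in[0,1]$, one for each leg. The only restriction is that they add up to $\gamma_C$.
- At an inner node $u_i$, the entries form a $2\times2$ doubly stochastic matrix. Thus $g_i\in[0,1]$ is arbitrary, and $f(u_{i-1},u_i,u'_{i-2})=1-g_i$.
- At $v$, there is an arbitrary $z_v\in[0,1]$ with $f(p_1,v,q_1)=f(p_2,v,q_2)=z_v$ and $f(p_1,v,q_2)=f(p_2,v,q_1)=1-z_v$.

By (6), $f(u_{\ell-1},v,u'_{\ell-2})=1-z_v$. Condition (2) for the paths (7) therefore reads

$$g_0\le g_1\le\dots\le g_{\ell-1}\le z_v .$$

On an upper leg, (6) gives $f(u'_{\ell-2},v,u_{\ell-1})=z_v$. With the $g_i$ defined in mirror image, the condition there reads

$$g_0\le g_1\le\dots\le g_{\ell-1}\le 1-z_v .$$

If a table satisfies these conditions, summing over the legs of each constraint shows that $z$ satisfies the normal form.

Conversely, let $z$ satisfy the normal form. On the legs of $C$, we can choose numbers $g_0\ge0$ with sum $\gamma_C$, each at most the right end of its chain. Taking $g_i=g_0$ for $i<\ell$, and arbitrary valid entries at the remaining nodes, gives a table that satisfies (2). ∎

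### 3.3 Embedding in the Layered Graph

We now place $D$ in $(V,A)$ so that a feasible system gives a combination of tours, while an infeasible one gives a point outside $Q_3(n)$.

**Theorem 4** *Let $M$ be $(w,h)$-banded and let $n\ge c_0(w+h)$. There is an affine map $x(\beta)=x^0+J\beta$ into $\mathbb R^A$ such that, for every real vector $\beta$,*

$$\text{system (3) is feasible}\iff x(\beta)\in P(n)\iff x(\beta)\in Q_3(n).$$

*Moreover:*

(a) *the entries of $x^0$ have a common denominator at most $n^3$, and the entries of $J$ lie in $[-1,1]$;*

(b) *$J$ depends only on $n$, $w$, $h$ and the list of levels of the rows of $M$.*

**Proof** *Assigning cities.* Call a pair of twins, or a core node without a twin, a *group*. Each variable accounts for a bounded number of core nodes, all within five layers of it. Hence at most $W=c_1w$ groups start in any layer, for a constant $c_1$.

Take 14 disjoint pools of $W$ cities. Give the groups that start in layer $t$ distinct cities from pool number $t \bmod 14$. Give each node outside the core a city of its own. All these cities can be taken from $\{1,\dots,L\}$, where $L=14W+2m$, and $n\ge2L$ because $c_0$ is large.

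We make the assignment first for the nodes outside the core and for the groups of the nodes $a_C,b_C$ of the constraints (4). We do so by a fixed rule that looks only at $w$, $h$ and the levels of the rows.

Two distinct groups with the same city start at least 14 layers apart, so their nodes are at least 11 layers apart. In particular, $D$ becomes a subgraph of the first $m$ layers of $(V,A)$. The core nodes on a path of $D$ are consecutive and number at most 11, so they are at most 10 layers apart. Therefore a path of $D$ repeats a city only if it contains a pair of twins. A path that contains such a pair is not 3-free.

*Completing to tours.* Call the $L-m$ layers $m+2,m+4,\dots,2L-m$ *open*. Fix the cities $L+1,\dots,2L-m$ in the layers $m+1,m+3,\dots,2L-m-1$, and fix city $t$ in each layer $t>2L-m$.

Let $\eta$ be a vector on the arcs among the nodes $(i,t)$ with $i\le L$ and $t\le m$. Let $\eta(i)$ be its sum over the arcs entering nodes of city $i$, plus one if $i$ is the city of $s_1$. Extend $\eta$ to $\Psi(\eta)\in\mathbb R^A$ as follows.

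- Put 1 on $(0,s_1)$, on the arc from $d_m$ to the first fixed node, on the arcs between fixed nodes of consecutive layers, and on the arc from the last fixed node to $T$.
- For every open layer $t$ and every $i\le L$, put $(1-\eta(i))/(L-m)$ on the two arcs that join $(i,t)$ to the neighboring fixed nodes.
- Put 0 on the remaining arcs.

The map $\Psi$ is affine. Suppose $\eta$ is a source–sink path of $D$ with no repeated city. Placing its $L-m$ unused cities of $\{1,\dots,L\}$ in the open layers, in any order, gives an s-path. The average over all orders is $\Psi(\eta)$, so $\Psi(\eta)\in P(n)$.

*The equivalence.* Set $x(\beta)=\Psi(y(\beta)/n^2)$. If (3) is feasible, then (5) holds. By Lemma 3, $y(\beta)/n^2$ is a convex combination of paths with no repeated city, and hence $x(\beta)\in P(n)\subseteq Q_3(n)$.

If $x(\beta)\in Q_3(n)$, then $y(\beta)\ge0$, so (5) holds. Decompose $x(\beta)$ into 3-free paths and keep their first $m$ layers. This decomposes $y(\beta)/n^2$ into paths of $D$ without a pair of twins. By Lemma 3, (3) is feasible.

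Finally, $2y(0)$ is integral, so $2n^2(L-m)\le n^3$ is a common denominator of $x^0$. Raising $\beta_i$ by one changes $y$ by $\pm\frac12$ on eight arcs. If row $i$ has level $j$, these are $(s_j,a_C)$, $(a_C,b_C)$, $(s_j,s_{j+1})$ and $(s_{j+1},b_C)$ for its lower constraint, and their counterparts for its upper constraint. This bounds the entries of $J$. The cities at the ends of those arcs were chosen by the fixed rule, which proves (b). ∎

## 4 Cycle Elimination in the Original Variables

By Theorem 4, all polytopes between $P(n)$ and $Q_3(n)$ agree on the points $x(\beta)$. It remains to choose suitable matrices.

**Theorem 5** *There is a constant $\varepsilon>0$ such that the following holds for all large $n$ and all $r\ge3$. Every finite system of linear inequalities in $\mathbb R^A$ that describes an $r$-eliminating relaxation has at least $n^{\varepsilon n^2}$ members. If the system is integral, some variable has a coefficient of absolute value at least $2^{\varepsilon n^2}$.*

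**Proof** Let $R$ be the relaxation. Put $k=\lfloor n/(6c_0)\rfloor$, $h=k$ and $w=5k$. Since $P(n)\subseteq R\subseteq Q_3(n)$, for every $(w,h)$-banded matrix we have $x(\beta)\in R$ if and only if (3) is feasible.

*Coefficients.* Place variables $\theta_1,\dots,\theta_{k^2}$ in order, $k$ to a level, and take the equations

$$\theta_1=\lambda,\qquad \theta_{i+1}-2\theta_i=0\quad(1\le i<k^2).$$

Their matrix is $(w,h)$-banded, and (3) is feasible exactly when $|\lambda|\le\lambda^*=2^{1-k^2}$. Let $J_1$ be the column of $J$ for the first equation. The line $x^0+\lambda J_1$ leaves $R$ at $\lambda^*$. So some inequality $ax\le a_0$ of the system satisfies

$$a_0-ax^0=\lambda^*\,aJ_1>0 .$$

If $a$ and $a_0$ are integral, the left side is at least $n^{-3}$ by Theorem 4(a). Also $aJ_1\le|A|\,\|a\|_\infty\le n^3\|a\|_\infty$. Hence $\|a\|_\infty\ge2^{k^2-1}/n^6$.

*Number of inequalities.* Let $\pi=(\pi_1,\dots,\pi_k)$ be a list of permutations of $\{1,\dots,k\}$. Level $j$ has the variables $\tau_j,\sigma_{j,1},\dots,\sigma_{j,k}$ and the equations

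$$\sigma_{j,\pi_j(i)}-\sigma_{j,\pi_j(i)+1}=\beta_{j,i}\quad(1\le i\le k),\qquad \tau_j-\tau_{j+1}-\sum_{l=1}^k\sigma_{j,l}=0,$$

where $\sigma_{j,k+1}$ and $\tau_{k+1}$ stand for zero. The absolute values in the columns of one level add up to at most $3k+2\le w$. The unique solution has

$$\sigma_{j,l}=\sum_{i:\,\pi_j(i)\ge l}\beta_{j,i},\qquad \tau_1=\sum_{j,i}\pi_j(i)\,\beta_{j,i}.$$

If every $\beta_{j,i}$ is positive, all variables lie in $[0,\tau_1]$.

Let $J'$ consist of the columns of $J$ that belong to the $\beta_{j,i}$. Within the open positive orthant, the polyhedron $\{\beta: x^0+J'\beta\in R\}$ coincides with the half-space $\sum\pi_j(i)\beta_{j,i}\le1$. It is thus full-dimensional and has a facet with outer normal $\nu_\pi=(\pi_j(i))_{j,i}$. So the system contains an inequality $ax\le a_0$ for which $aJ'$ is a positive multiple of $\nu_\pi$.

By Theorem 4(b), $J'$ does not depend on $\pi$. The vectors $\nu_\pi$ are distinct and have the same sum of entries, so no two are proportional. The system therefore has at least $(k!)^k=n^{\Omega(n^2)}$ members. ∎

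**Corollary 6** *For all large $n$, some point outside $Q_3(n)$ satisfies every valid inequality for $P(n)$ whose coefficients are integers of absolute value less than $2^{\varepsilon n^2}$.*

**Proof** With their best right-hand sides, these inequalities form a finite integral system. Its solution set contains $P(n)$. By Theorem 5, it is not contained in $Q_3(n)$. ∎

The corollary covers the Picard–Queyranne constraints together with all the families of [1], since their coefficients are $0,\pm1$.

We turn to upper bounds. The general bounds for 0/1 polytopes of dimension about $n^3$ allow $n^{O(n^3)}$ facets, and coefficients of that magnitude [18]. We show that Theorem 5 gives the true order of both exponents.

A *prefix* at a node $u$ is an $r$-free path from $0$ to $u$, and a *suffix* at $u$ is an $r$-free path from $u$ to $T$. They are *compatible* if their concatenation is $r$-free. This depends on the prefix only through its *memory*, the sequence of its last $r-1$ cities before $u$ (or all of them, if there are fewer). The next lemma is known, with better bounds [7, 9]. We include a short proof.

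**Lemma 7** *For any arc costs and any node $u=(i,t)$, there is a set of at most $r^{2r}$ prefixes at $u$ that contains a cheapest compatible prefix for every suffix that has a compatible prefix.*

**Proof** Say that a prefix *conflicts* with a node $(j,t')$, where $t<t'<t+r$, if it visits $j$ in one of the layers $t'-r,\dots,t-1$. A prefix and a suffix are compatible exactly when the prefix conflicts with no node of the suffix.

Build a tree whose vertices are sets $Z$ of nodes, with root $\emptyset$. At $Z$, select a cheapest prefix $p_Z$ that conflicts with no node of $Z$, if there is one. The children of $Z$ are obtained by adding one node that conflicts with $p_Z$ and lies in a layer not yet used by $Z$. Each vertex has at most $(r-1)^2$ children and the depth is at most $r-1$. So at most $r^{2r}$ prefixes are selected.

Given a suffix $q$ with a compatible prefix, descend from the root, keeping $Z$ within $q$. At each step $p_Z$ exists and costs no more than any prefix compatible with $q$. If $p_Z$ is not compatible with $q$, some node of $q$ conflicts with it and gives a child. The descent therefore ends at a cheapest compatible prefix. ∎

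**Theorem 8** *For fixed $r\ge2$ and $n>r$, the polytope $Q_r(n)$ is described by $n^{O(n^2)}$ inequalities with integer coefficients of absolute value $2^{O(n^2)}$. The hidden constants depend on $r$.*

**Proof** Put $K=r^{2r}$. A *scheme* assigns an ordered list of at most $K$ memories to each node $(i,t)$, so that every suffix of an $r$-free $0-T$ path is compatible with some entry of the list at its first node. The nodes $0$ and $T$ get one entry each, regarded as compatible with every suffix there. Let $\varphi(q)$ be the first entry compatible with the suffix $q$. There are at most $n^{rKn^2}$ schemes, and each has $E\le Kn^2+2$ entries in total.

Fix a scheme and a vector $\phi\in\mathbb R^E$ indexed by its entries. For an arc $e=(u,u')$, define

$$c_e(\phi)=\max\big(\phi_{\varphi(q')}-\phi_{\varphi(q)}\big).$$

The maximum is over the $r$-free $0-T$ paths through $e$, and $q,q'$ are the suffixes of the path at $u,u'$. Such paths exist, since every arc lies on an s-path. Telescoping along a path shows that

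$$\sum_{e\in A}c_e(\phi)\,x_e\ge\phi_T-\phi_0 \tag{8}$$

is valid for $Q_r(n)$.

We claim that $x\ge0$ and the inequalities (8), over all schemes and all $\phi$, describe $Q_r(n)$. Let $c\in\mathbb R^A$. At each node, list the memories of the prefixes given by Lemma 7 in order of nondecreasing cost, and let $\phi$ record those costs. Put $\phi_0=0$ and $\phi_T=\min\{cx:x\in Q_r(n)\}$. Then $\phi_{\varphi(q)}$ is the least cost of a prefix compatible with $q$.

Appending $e$ to a prefix compatible with $q$ gives a prefix compatible with $q'$. Hence $c_e(\phi)\le c_e$ for all $e$. So (8) and $x\ge0$ imply $cx\ge\phi_T$. As $c$ was arbitrary, the claim follows.

It remains to reduce to finitely many $\phi$. For a fixed scheme, take the coordinate hyperplanes of $\mathbb R^E$ and all hyperplanes of the form $\phi_\alpha-\phi_{\alpha'}=\phi_\gamma-\phi_{\gamma'}$. There are at most $2E^4$ of them. They divide $\mathbb R^E$ into pointed cones, on each of which every $c_e(\phi)$ is linear. It therefore suffices to impose (8) for one generator of each extreme ray of these cones.

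Each ray lies on $E-1$ independent hyperplanes, so there are at most $2(2E^4)^E$ rays. The hyperplanes have integer normals of norm at most 4. By Cramer's rule and Hadamard's inequality, each ray has an integer generator with entries at most $4^E$ in absolute value. Since $E=O(n^2)$, both bounds follow. ∎

## 5 Extended Formulations

In this section $n$ is large and $2\le r\le n-1$. The upper bounds use color coding [2], which Kaibel, Pashkovich and Theis [11] applied to extended formulations.

Divide the layers into consecutive *blocks* of $r$ layers, the last of which may be shorter. A *window* is the union of two consecutive blocks. Any two layers at distance at most $r$ lie in a common window.

Fix a family $\mathcal F$ of $2^{O(r)}\log n$ colorings $N\to\{1,\dots,2r\}$ such that every set of at most $2r$ cities is colored injectively by some member. Such a family exists by the union bound, because a random coloring is injective on a given set with probability at least $e^{-2r}$.

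**Theorem 9** *Some $r$-eliminating relaxation has extension complexity at most $2^{O(r)}n^3\log^3n$. Every $r$-eliminating relaxation has extension complexity $2^{\Omega(r+\log n)}$.*

**Proof** Take the convex hull of the paths that repeat no city within a window. It is an $r$-eliminating relaxation. A path has this property exactly when, for each window, some member of $\mathcal F$ gives different colors to all the visits in that window.

Form an acyclic digraph of states. A state consists of a node $(i,t)$ and, for each of the at most two windows containing $t$, a member of $\mathcal F$ and the set of colors used so far in that window. A transition chooses the next city, and also a coloring when a window opens. It is allowed if the color of that city is unused in each window containing the new layer. The source–sink paths of this digraph project onto exactly the required paths, and it has $O(n^3|\mathcal F|^32^{4r})$ arcs.

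For the lower bound, let $R$ be any $r$-eliminating relaxation. Allow only the cities $1,\dots,r+1$ in the first $r+1$ layers, and only city $t$ in each later layer $t$. Set to zero the variables of the arcs that meet any other node. Every $r$-free path that remains is an s-path, so $P(n)$, $R$ and $Q_r(n)$ have the same intersection with this subspace.

That intersection is the convex hull of all orderings of the first $r+1$ cities. After adding a depot, it maps linearly onto the symmetric traveling salesman polytope on $r+2$ cities. Theorem 1(a) gives $\mathrm{xc}(R)\ge2^{\Omega(r)}$, and we also have $\mathrm{xc}(R)\ge\dim P(n)\ge n$. ∎

This construction needs to remember only a set of colors, because it also forbids some cycles longer than $r$. An exact description must remember their order.

**Lemma 10** *We have $\mathrm{xc}(Q_r(n))\le r^{O(r)}n^3\log^3n$. If $r\ge\log n$, we also have $\mathrm{xc}(Q_r(n))\le2^{O(n)}$.*

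**Proof** A path is $r$-free exactly when each window has a coloring in $\mathcal F$ under which visits at distance at most $r$ get different colors. For the first bound, use the preceding digraph, but let a state record the sequence of colors used so far in each window. There are $r^{O(r)}$ such sequences.

For the second bound, number the layers of each block $1,2,\dots$ and call this number the *column* of the layer. A path is $r$-free exactly when no block repeats a city and no city in column $l$ of a block occurs in a column $l'\le l$ of the next block. As before, this can be tested on colors, with one member of $\mathcal F$ for each window.

Construct the path in $r$ steps, choosing at step $l$ the cities in column $l$ of all the blocks at once. For each window, a state records its coloring and the set of colors used so far in each of its two blocks. For each block, it records the first and the latest city. This is enough to test both conditions at step $l$.

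Each arc of $A$ within a block is determined by one transition. The remaining arcs of the path are determined by the final state. So $Q_r(n)$ is a linear image of the flow polytope of this digraph. When $r\ge\log n$, its number of states is at most

$$2+r\big(|\mathcal F|\,2^{4r}n^2\big)^{\lceil n/r\rceil}=2^{O(n)},$$

and its number of arcs is at most the square of that. ∎

For the matching lower bound we use a device from [7, Observation 13]: an $r$-free path can be forced to repeat one permutation many times. We store $\Theta(r\log r)$ independent bits in that permutation and read $\Theta(r)$ products of bits in each repetition. The following two lemmas are proved in the Appendix.

**Lemma 11** *Let $q$ be a power of two with $2q^2\le r+1$, and let $k$ be an integer with $1\le k\le\log q$. Let $H$ be a graph with $kq^2/4$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. If $2\Delta k(r+1)\le n$, then $\mathrm{COR}(H)$ is a linear image of a face of $Q_r(n)$.*

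**Lemma 12** *If $r<m\le n/2$, then $\mathrm{xc}(\bar Q_r(n))\ge\mathrm{xc}(Q_r(m))$.*

**Theorem 13** *For all large $n$ and all $2\le r\le n-1$, both $Q_r(n)$ and $\bar Q_r(n)$ have extension complexity*

$$2^{\Theta(\min\{n,\ r\log r\}+\log n)}.$$

**Proof** For $Q_r(n)$, the upper bound is the first part of Lemma 10 when $r\log r\le n$. Otherwise $r\ge\log n$, and the second part applies. Adding the equations (1) does not increase extension complexity.

Both polytopes are $r$-eliminating relaxations. Theorem 9 therefore supplies the term $\log n$ in the lower bound. It also settles the cases where $r$ is bounded or $r=\Omega(n)$. So we may assume that $r$ is large and that $2\Delta(r+1)\le n$, with $\Delta$ as in Theorem 1(c).

Let $q$ be the largest power of two with $2q^2\le r+1$, and put

$$k=\min\Big\{\log q,\ \Big\lfloor\frac n{2\Delta(r+1)}\Big\rfloor\Big\}\ge1 .$$

Since $q^2>(r+1)/8$, we have $kq^2/4=\Omega(\min\{n,r\log r\})$. Let $H$ be the graph of Theorem 1(c) with that many vertices. Its stable set polytope is a face of $\mathrm{COR}(H)$, so Lemma 11 gives the bound for $Q_r(n)$.

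For $\bar Q_r(n)$, apply Lemma 12 with $m=\lfloor n/2\rfloor$ if $r<m$, and Theorem 9 otherwise. ∎

When $n\ge Cr^2\log^2r$ for a suitable constant $C$, Lemma 11 also applies with $k=\log q$ and $H$ complete. In that range, Theorem 1(b) can replace the recent Theorem 1(c).

The contrast between Theorems 9 and 13 is clear at $r=\lceil n/\log n\rceil$. There $Q_r(n)$ already needs $2^{\Theta(n)}$ inequalities, as the TDTSP polytope does, while a relaxation contained in it needs only $2^{O(n/\log n)}$.

## Appendix

### Proof of Lemma 11

Put $g=q^2/4$, and divide $V(H)$ into $g$ classes of $k$ vertices.

*Encoding the bits.* Choose distinct pairs $(\alpha_p,\alpha'_p)\in\mathbb F_q^2$ for $p=1,\dots,g$, and a surjection $\psi:\mathbb F_q\to\{0,1\}^k$. Say that the point $(\xi,\zeta)\in\mathbb F_q^2$ *encodes* for class $p$ the bits

$$\psi(\zeta-\alpha_p\xi^2-\alpha'_p\xi).$$

We claim that every $b\in\{0,1\}^{V(H)}$ is encoded by $g$ distinct points, one for each class.

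The points that encode the desired bits for class $p$ include a curve $\zeta=\alpha_p\xi^2+\alpha'_p\xi+\text{const}$. Each of these $g$ curves has $q$ points, and any two share at most two points. Take $s$ of the curves, and let $\mu$ count how many of them pass through each point. Then $\sum\mu=sq$ and $\sum\mu^2\le sq+2s(s-1)$. By the Cauchy–Schwarz inequality, as in Corrádi's lemma, their union has at least

$$\frac{sq^2}{q+2s-2}\ge s$$

points, where we used $s\le q^2/4$ and $q\ge2$. Hall's theorem proves the claim.

*The face.* Each class meets at most $\Delta k$ edges. We can thus greedily color the edges between different classes with $2\Delta k$ colors, so that no class meets two edges of the same color. Divide the first $2\Delta k(r+1)$ layers into *rounds* of $r+1$ consecutive layers, one round for each color. Restrict the nodes and arcs as follows.

1. For $1\le p\le q^2$, the layer in position $2p-1$ of each round is called *carrier* $p$. All carriers allow the same $q^2$ cities, which we identify with $\mathbb F_q^2$.
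2. Let $e=uv$ be an edge with $u$ in class $p$, $v$ in class $p'$, and $p<p'$. In the round of its color, the two layers that follow carriers $p$ and $p'$ allow only two cities $e_0,e_1$, which are used nowhere else. From a city in carrier $p$ that encodes the bit $b_u$ for $u$, only the arc to $e_{1-b_u}$ is allowed.
3. Every other layer of the graph allows a single city, used nowhere else.

This uses no more cities than there are layers. Setting to zero the variables of all excluded arcs, and of all arcs that meet an excluded node, defines a face of $Q_r(n)$.

*Its vertices.* An $r$-free path in this face repeats no city within a round, so the carriers of each round hold a permutation of $\mathbb F_q^2$. No city can move to an earlier position in the next round, as its two visits would then be at most $r$ layers apart. The positions have the same sum in every round, so all rounds hold the same permutation.

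The first $g$ carriers therefore encode one vector $b$, common to all rounds. For an edge $e$ as in rule 2, the city after carrier $p$ is $e_{1-b_u}$. The city after carrier $p'$ must then be $e_{b_u}$.

Conversely, every permutation of $\mathbb F_q^2$ gives in this way an $r$-free path of the face. By the claim, every $b$ occurs.

*The projection.* A bit $b_u$, or a product $b_ub_v$ within one class, is determined by the city in one carrier of the first round. It is thus a sum of variables of arcs entering that carrier. For an edge $e$ as in rule 2, $b_ub_v$ is the sum of the variables of the arcs that go to $e_1$ from those cities of carrier $p'$ that encode $b_v=1$. These linear functions map the face onto $\mathrm{COR}(H)$. ∎

### Proof of Lemma 12

Let $\rho$ be a cyclic permutation of $\{1,\dots,m\}$. For an $r$-free path $p$ in the layered graph on $m$ cities, let $\Phi(p)$ be the average of the following $m$ paths in the graph on $n$ cities:

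$$(p,\ m+1,\dots,n)\qquad\text{and}\qquad(m+1,\dots,2m,\ \rho^i(p),\ 2m+1,\dots,n),\quad 1\le i\le m-1 .$$

All of them are $r$-free. Together they visit every city exactly $m$ times, because $p,\rho(p),\dots,\rho^{m-1}(p)$ place each city of $\{1,\dots,m\}$ once in each of their $m$ positions. Hence $\Phi(p)\in\bar Q_r(n)$. Let $U$ be the affine hull of all the points $\Phi(p)$.

For $x\in U$, let $\Gamma(x)$ be $m$ times the restriction of $x$ to the arcs among the source, the nodes $(i,t)$ with $i,t\le m$, and the node $(m+1,m+1)$. We read this last node as the sink of the smaller graph. Then $\Gamma(\Phi(p))=p$, so $\Gamma(U\cap\bar Q_r(n))\supseteq Q_r(m)$.

Conversely, decompose a point $x\in U\cap\bar Q_r(n)$ into $r$-free paths. Since $x\in U$, the paths that start with a city at most $m$ have total weight $1/m$. They remain among the cities $1,\dots,m$ for $m$ layers and then move to $(m+1,m+1)$. The other paths avoid all nodes $(i,t)$ with $i,t\le m$. Thus $\Gamma(x)\in Q_r(m)$.

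So $Q_r(m)$ is a linear image of the intersection of $\bar Q_r(n)$ with an affine subspace, and the inequality follows. ∎
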